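# Near-tight trade-offs between static regret and additional queries in sequential games and bilevel problems with Matérn responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with a known Lipschitz reward plays $T$ rounds against a follower. The follower's types form an arbitrary sequence, fixed in advance, and each type is revealed after the leader's move. The response is an unknown function of action and type in a Matérn RKHS ball, observed with Gaussian noise. The leader may also make $N\le T$ additional queries, in expectation, to the current follower. We determine the minimax expected regret against the best fixed action, up to logarithmic factors, for every smoothness, all dimensions and every such $N$. Already for $N=0$, the rate is polynomially below the information-gain rate. It also identifies exactly when a budget $N=T^\alpha$ with $\alpha<1$ lowers the regret exponent. For bilevel problems whose response maps vary arbitrarily in a Matérn-$\nu$ ball in dimension $d$, with no type revealed, the rate is $TN^{-\nu/(2\nu+d)}$ for $1\le N\le T$, again up to logarithms.

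## 1 Introduction

A provider that sets prices knows how its revenue depends on consumption. It does not know how customers will react, and the customers change daily. It can learn from the prices it posts, or it can run surveys. We ask how much each source of information is worth.

**Kernel bandits.** For a fixed reward in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) on $[0,1]^d$, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms; the lower bound is due to Scarlett et al. [1]. Iwazaki [2] and Zhang et al. [3] attain this rate for adversarial rewards. They use unbiased linear estimates of the reward, which are unavailable when the reward is a nonlinear function of a noisy response.

**Sequential games.** Sessa et al. [4] model the response as an RKHS function of the action and of a type in $\mathbb R^p$. Their algorithm StackelUCB has regret $\tilde O(\gamma_T\sqrt T)$. For Matérn kernels the information gain is $\gamma_T=\tilde O(T^{D/(2\nu+D)})$, where $D=d+p$ [5]. This bound is sublinear only when $2\nu>D$.

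**Additional queries.** Mauduit, Berthier and Simonetto [6] let the leader query the current follower at previously played actions, both in sequential games and in time-varying bilevel problems. They state upper bounds on dynamic regret and point to a trade-off between regret and the number of queries. Their single-level work [7] also contains lower bounds on that number. We determine the trade-off for arbitrarily changing followers, with the static benchmark of [4].

**Contributions.** Put $N_+=\max(N,1)$ and $\varepsilon(T,N)=\max\{\varepsilon_0,\varepsilon_1,\varepsilon_2\}$, where
$$
\begin{aligned}
\varepsilon_0&=T^{-\frac{\nu}{2\nu+d}},\\
\varepsilon_1&=\min\Big\{T^{-\frac{2\nu+p}{4\nu+2d+3p}},\ (T^dN_+^{\nu-d})^{-\frac1{2\nu+d}}\Big\},\\
\varepsilon_2&=\min\Big\{T^{-\frac{2\nu+D}{4\nu+4D}},\ (T^dN_+^{2\nu})^{-\frac1{4\nu+4d}}\Big\}.
\end{aligned}\tag{1}
$$

- Section 2 shows that the minimax regret of sequential games is $T\varepsilon(T,N)$, up to logarithms, for $0\le N\le T$.
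- Corollary 2.6 deduces that some budget $T^\alpha$ with $\alpha<1$ improves the exponent if and only if $\nu>d$ or $2\nu p>dD$.
- Section 3 gives the rate for bilevel problems with hidden types.

| Setting | Earlier bound | This paper (upper and lower bounds) |
|---|---|---|
| Types revealed, $N=0$ | $\gamma_T\sqrt T$ [4] | $T\varepsilon(T,0)$ |
| Types revealed, $N\le T$ | the same, ignoring queries | $T\varepsilon(T,N)$ |
| Types hidden, $1\le N\le T$ | – | $TN^{-\nu/(2\nu+d)}$ |

*Table 1: Static regret for worst-case Lipschitz rewards, up to logarithms. Our bounds hold in expectation for sequences fixed in advance. The bound of [4] also covers adaptive opponents.*

The upper bound draws on several known ideas:

- optimistic multiplicative weights [4, 8] and reductions to online regression [9];
- centering with respect to the action distribution [10];
- estimating a predictor's error on held-out data [11];
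- randomized multilevel Monte Carlo [12].

The lower bounds use random signs [13] and moment matching [14, 15]. The new ingredient is a hierarchy of tests that locates the error of a forecast without estimating that error type by type. The tests work even though the part of the response left to the queries is never learned.

## 2 Optimization of time-varying sequential games

### 2.1 Problem formulation

Let $\mathcal X=[0,1]^d$ and $\Theta=[0,1]^p$, with $d,p\ge1$. Let $g:\mathcal X\times\Theta\to\mathbb R^m$ be unknown, and write $g_t=g(\cdot,\theta_t)$.

In round $t$ the leader plays $x_t$. It then sees $\theta_t$ and $y_t=g_t(x_t)+\text{noise}$. Before the next round it may make additional queries, each returning $g_t(x)$ plus fresh noise at a chosen $x$. On every instance, the expected total number of queries must be at most the integer $N$.

**Assumption 2.1.** The response $g$ has norm at most $B$ in the $\mathbb R^m$-valued Matérn-$\nu$ RKHS on $\mathcal X\times\Theta$, where $\nu>0$. This space is $H^{\nu+D/2}$, with an equivalent norm [16].

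**Assumption 2.2.** The reward $f:\mathcal X\times\mathbb R^m\to[0,1]$ is known and $L_f$-Lipschitz.

**Assumption 2.3.** The types are arbitrary but fixed before play. The noise vectors are i.i.d. and centered, with covariance at most $\sigma^2I$.

With $F_t(x)=f(x,g_t(x))$, the regret is
$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^TF_t(x)-\sum_{t=1}^TF_t(x_t).$$
Competing with each round's optimum is impossible in this generality. Two types with different optimal actions, drawn by coin flips, force linear regret even when $g$ is known.

The leader knows $T$, $N$ and the parameters above. Constants $C$ depend only on $d,p,m,\nu,B,\sigma,L_f$ and the kernel length scale. We take $T$ large and put $\Lambda=\lceil\log T\rceil$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. "Polynomial" means $\mathbb R^m$-valued of degree at most $\lceil\nu+D/2\rceil$.

### 2.2 CERT-Q for sequential games

The algorithm uses queries for the part of the response that is coarse in $x$. It forecasts the finer part from ordinary plays, and adds a bonus wherever tests find the forecast inaccurate.

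Put $\varepsilon=\varepsilon(T,N)$, $n=\varepsilon^2T$ and $h_k=2^{-k}$. A cube of *depth* $k$ is a cell of the dyadic partition of side $h_k$. Let $\bar k$ be the least $k$ with $h_k^\nu\le\varepsilon$. Let $k_0$ be the largest $k\le\bar k$ with $h_k^{-d}\le\varepsilon^2N$, or $0$ if there is none.

Actions are drawn from distributions $q_t$ on a grid $\mathcal X_T$ of size polynomial in $T$. The grid meets every cube of depth $\bar k$. Since $g$ is Hölder continuous, we can choose it so that restricting the maximum in $R_T$ to the grid loses at most $1$.

All weights start uniform and follow the rule
$$w_{t+1}(a)\propto w_t(a)\big(1+\eta Z_t(a)+\eta^2Z_t(a)^2\big),\tag{2}$$
for gains $Z_t$ and a rate $\eta$ specified below. This variant of the updates in [17, 18] keeps all weights positive.

**Levels.** The level $l_t$ is the least $l\ge k_0$ such that the depth-$l$ cube of $\Theta$ containing $\theta_t$ holds the types of fewer than $\lceil nh_l^{-2\nu}\rceil$ earlier rounds of level $l$. Call this cube $J_t$. Since $nh_{\bar k}^{-2\nu}\ge T$, we have $l_t\le\bar k$.

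**Projections.** Let $\mathcal P_0=\{0\}$. For $k\ge1$, let $\mathcal P_k$ be the functions on $\mathcal X_T$ that are polynomial on each depth-$k$ cube. Let $\Pi_{k,t}$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(q_t)$, whose norm is written $\|\cdot\|_t$.

For a cube $G\subset\mathcal X$ of depth $k$, choose two bases, each orthonormal in $L^2(q_t(\cdot|G))$ and written as the columns of a matrix-valued function:

- $\Phi_{G,t}$ spans the elements of $\mathcal P_k$ supported in $G$;
- $\Psi_{G,t}$ spans the elements of $\mathcal P_{k+1}\cap\mathcal P_k^\perp$ supported in $G$.

Each has at most $C$ columns. Using Frobenius norms, set
$$\lambda_{k,t}(x)=|\Phi_{G,t}(x)|^2\quad(x\in G),\qquad [\varphi]_{G,t}=\mathbb E_{x\sim q_t(\cdot|G)}\,\Psi_{G,t}(x)^\top\varphi(x).$$

**Labels.** Each round gets an independent uniform label from $\{\text{train},0,\dots,\bar k-1\}$. Each label has probability $\omega=1/(\bar k+1)$.

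**Forecast.** Lemma A.2 provides a finite set $\mathcal G$ that approximates every admissible $g$ modulo $\mathcal P_{k_0}$. With weights $w_t$ on $\mathcal G$, put
$$\hat g_t=\sum_\gamma w_t(\gamma)\gamma(\cdot,\theta_t),\qquad D_{\gamma,t}=(I-\Pi_{k_0,t})\big(\gamma(\cdot,\theta_t)-\hat g_t\big).$$
Update $w_t$ by (2), with a small constant rate $\eta'$ and gains
$$Z'_t(\gamma)=\mathbf 1\{\text{train}\}\Big(2\langle D_{\gamma,t}(x_t),y_t-\hat g_t(x_t)\rangle-\|D_{\gamma,t}\|_t^2\Big).$$
The surrogate response and reward are
$$\tilde g_t=\Pi_{k_0,t}g_t+(\Pi_{l_t,t}-\Pi_{k_0,t})\hat g_t,\qquad \tilde F_t(x)=f(x,\tilde g_t(x)).$$

**Queries.** If $k_0=0$, then $\tilde F_t$ is known and we set $Z_t=\tilde F_t$.

Otherwise, place a scaled copy of a fixed set of polynomial interpolation nodes in each depth-$\bar k$ cube of $\mathcal X$. Play every node once before starting. A *probe* of a depth-$k_0$ cube $G$ draws $x\sim q_t(\cdot|G)$ and queries the nodes of the depth-$\bar k$ cube containing $x$. It interpolates the answers at $x$ to get $y$, and returns $\Phi_{G,t}(x)^\top y$.

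In each round, select $\kappa\in\{0,\dots,\lceil\log_2\varepsilon^{-2}\rceil\}$ with probability $\pi_\kappa=c_02^{-\kappa}/(n\Lambda)$, where $c_0$ is a small constant. With the remaining probability, make no query and set $Z_t=0$.

If $\kappa$ is selected, make $2^\kappa$ probes of every depth-$k_0$ cube. Let $F^{(\kappa)}(x)$ be $\tilde F_t(x)$ with $\Pi_{k_0,t}g_t(x)$ replaced by $\Phi_{G,t}(x)$ times the mean probe of the cube $G\ni x$. Define $F^{(\kappa-1)}$ from the first half of the probes, with $F^{(-1)}=0$. Set
$$Z_t=(F^{(\kappa)}-F^{(\kappa-1)})/\pi_\kappa.$$

**Tests.** A test is a tuple $\tau=(l,G,i,j)$. Here $G\subset\mathcal X$ has depth $k$ with $k_0\le k<l\le\bar k$, and $0\le i\le kd$, $0\le j\le\lceil\log_2T\rceil$. The test is *active* in round $t$ if

- $l_t=l$ and $q_t(G)+h_k^d\in(2^{-i},2^{1-i}]$, and
- $j$ is the least index for which $(l,G,i,j)$ has not stopped.

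Thus each cube with depth in $[k_0,l_t)$ has exactly one active test. Round $t$ is a *sample* of that test if its label is $k$ and $x_t\in G$.

Let $c$ list the coefficients, in rescaled monomial bases, of a function $\varphi_c$ that is polynomial on each depth-$l$ cube of $G\times\Theta$. Define the matrix $A_t$ by $A_tc=[\varphi_c(\cdot,\theta_t)]_{G,t}$, so that $\|A_t\|\le C$. With sums over the earlier samples $s$ of $\tau$, put
$$V_t=T^{-1}I+\sum_sA_s^\top A_s,\qquad Q_t=A_tV_t^{-1}A_t^\top,$$
$$z_t=\Psi_{G,t}(x_t)^\top y_t,\qquad \hat z_t=[\hat g_t]_{G,t},\qquad \tilde z_t=A_tV_t^{-1}\sum_sA_s^\top z_s .$$
The cube $G$ is *flagged* in round $t$ if $\|Q_t\|>1$. The test stops as soon as
$$S=\sum_{\text{unflagged samples }s}\langle z_s-\hat z_s,\ \tilde z_s-\hat z_s\rangle>2^j.$$
Tests with the largest index $j$ never stop.

**Bonus.** For a cube $G$ of depth $k$ whose active test has index $j$, let
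$$\beta_{G,t}=\varepsilon\big(q_t(G)+h_k^d\big)+\frac{2^j}{\varepsilon T}.$$
From now on, sums over $G$ in round $t$ range over cubes with depth in $[k_0,l_t)$. For a large constant $C_1$, define
$$u_t(x)=C_1\Big[\varepsilon\big(1+\lambda_{k_0,t}(x)+\lambda_{l_t,t}(x)\big)+\sum_{G\ni x}\Big(\frac{\beta_{G,t}|\Psi_{G,t}(x)|^2}{q_t(G)}+\mathbf 1\{G\text{ flagged}\}\Big)\Big].$$

> **Algorithm 1 (CERT-Q).** In each round $t$:
> 1. Draw the label, play $x_t\sim q_t$, and observe $\theta_t$ and $y_t$.
> 2. Compute $l_t$, $\hat g_t$ and $u_t$ from $\theta_t$ and earlier rounds. Form $Z_t$.
> 3. Set $\Gamma_t(x)=Z_t(x)+u_t(x)$ if $u_t(x)<1$, and $\Gamma_t(x)=1$ otherwise.
> 4. Update $q_t$ by (2), with gains $\Gamma_t$ and rate $\eta=1/(\Lambda^2\varepsilon T)$.
> 5. Give $(x_t,y_t)$ to the forecast if the label is "train", or to the test of which the round is a sample, if there is one.

### 2.3 Regret analysis

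**Theorem 2.4 (Upper bound).** *Let $0\le N\le T$. Under Assumptions 2.1–2.3, CERT-Q makes at most $N$ additional queries in expectation, all at previously played actions, and*
$$\mathbb ER_T\lesssim T\varepsilon(T,N).$$

**Theorem 2.5 (Lower bound).** *Let $0\le N\le T$, let $f(x,y)=\min(|y_1|,1)$, and let the noise be $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For every algorithm with budget $N$, even one that may query anywhere, some instance satisfying Assumptions 2.1 and 2.3 has*
$$\mathbb ER_T\gtrsim T\varepsilon(T,N).$$

All proofs are in Appendix A. Each term in (1) reflects a different obstacle:

- $\varepsilon_0$ comes from finding one narrow bump.
- $\varepsilon_1$ comes from detecting the one region of actions whose response has random signs across types.
- $\varepsilon_2$ arises when every region fluctuates across types, and the best one differs from the others only in high moments.

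**Corollary 2.6.** *For $\alpha\in[0,1]$, define the minimax exponent $\rho(\alpha)$ by $T^{\rho(\alpha)}=T\varepsilon(T,T^\alpha)$.*

1. *For $\alpha\le1/2$, as for $N=0$,*
$$\rho(\alpha)=\max\Big\{\frac{\nu+d}{2\nu+d},\ \frac{2\nu+2D}{4\nu+2d+3p},\ \frac{2\nu+3D}{4\nu+4D}\Big\}<\frac{\nu+D}{2\nu+D}.$$
2. *$\rho(1)=\frac{\nu+d}{2\nu+d}$, the exponent for a follower who never changes.*
3. *Some $\alpha<1$ has $\rho(\alpha)<\rho(0)$ if and only if $\nu>d$ or $2\nu p>dD$.*
4. *Some $\alpha<1$ has $\rho(\alpha)=\rho(1)$ if and only if $\nu\le d$.*

**Remark.** The right side in part 1 is the exponent of the rate $\sqrt{T\gamma_T}$. For $(\nu,d,p)=(5/2,1,4)$ it equals $3/4$, and the StackelUCB bound is linear. The true exponent in this example is
$$\rho(\alpha)=\begin{cases}2/3,&0\le\alpha\le11/15,\\ (13-5\alpha)/14,&11/15\le\alpha\le8/9,\\ (10-3\alpha)/12,&8/9\le\alpha\le1.\end{cases}$$

## 3 Bilevel optimization with hidden lower-level types

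Now let $g_t(x)$ be the minimizer of an unknown lower-level objective that changes with $t$. No type is observed. The rest of the protocol and the regret are unchanged. We assume directly the uniform RKHS control on which the bilevel analysis in [6] rests.

**Assumption 3.1.** The maps $g_1,\dots,g_T$ are fixed in advance and have norm at most $B$ in the Matérn-$\nu$ RKHS on $\mathcal X$.

**Theorem 3.2.** *Let $1\le N\le T$. Under Assumptions 2.2 and 3.1, with noise as in Assumption 2.3, an algorithm with budget $N$ that queries only previously played actions achieves*
$$\mathbb ER_T\lesssim TN^{-\nu/(2\nu+d)}.$$
*For the reward and noise of Theorem 2.5, every algorithm with budget $N$ has $\mathbb ER_T\gtrsim TN^{-\nu/(2\nu+d)}$ on some instance.*

Thus, when types are hidden, the $T$ ordinary observations improve the worst-case regret by at most logarithmic factors. The hard instances of both sections are bilevel problems, with the strongly convex lower-level objective $|y-g_t(x)|^2$.

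## 4 Conclusion

For Matérn responses, (1) gives the worst-case value of additional queries at every budget up to $T$. We have not optimized the logarithmic factors, and CERT-Q is not computationally efficient because $\mathcal G$ is exponentially large. Our results do not cover adaptive opponents or switching comparators.

## A Proofs of the theoretical results

Write $\mathbb E_t$ for expectation given the rounds before $t$. In the upper bound the types are deterministic, so $q_t$, $\hat g_t$, $u_t$, the active tests and the flags are determined by those rounds.

### A.1 Scales and approximation

Put $H=(\varepsilon^2N_+)^{-1/d}$. The four quantities
$$\varepsilon^{-\frac{2d+p}{2\nu+p}},\qquad H^{\nu-d}/\varepsilon,\qquad \varepsilon^{-\frac{2D}{2\nu+D}},\qquad H^{2\nu}/\varepsilon^2\tag{3}$$
correspond, in order, to the four entries of the minima in (1). Rearranging shows that each is at most $n$ when $\varepsilon$ is at least its entry, and at least $n$ when $\varepsilon$ is at most its entry. Similarly, $\varepsilon\ge\varepsilon_0$ gives
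$$n\ge\varepsilon^{-d/\nu}\ge1.\tag{4}$$
In particular $\bar k\le C\Lambda$ and $1/\omega\lesssim1$.

**Lemma A.1.** *Let $M_k=\min\{h_k^{-p},h_k^{2\nu}/\varepsilon^2\}$. If $k_0<\bar k$, then for $k_0\le k\le\bar k$,*
$$h_k^{-d}\sqrt{M_k}\le Cn,\qquad \min\{h_k^{-D},h_k^{2\nu}/\varepsilon^2\}\le Cn.$$

*Proof.* For $h=h_k$ we have $\varepsilon^{1/\nu}/2\le h\le2H$. The first expression is $\min\{h^{-d-p/2},h^{\nu-d}/\varepsilon\}$. If $\nu\le d$, it is at most $C\varepsilon^{-d/\nu}\le Cn$.

If $\nu>d$, it is at most its value at the crossing point $h=\varepsilon^{2/(2\nu+p)}$, which is the first quantity in (3). It is also at most $C$ times the second. Since $\varepsilon\ge\varepsilon_1$, one of these two quantities is at most $n$.

The second expression is handled in the same way, using the crossing point $\varepsilon^{2/(2\nu+D)}$ and $\varepsilon\ge\varepsilon_2$. ∎

We use the Bramble–Hilbert lemma, valid also for fractional orders [19], combined with the Sobolev embedding. On a cube $E\subset[0,1]^D$ of side $h$, it gives a polynomial $P_E$ with
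$$e_E:=\sup_E|g-P_E|\le Ch^\nu|g|_{H^{\nu+D/2}(E)}.$$
Squared seminorms on disjoint cubes sum to at most the global one. At depth $0$ we take $P_E=0$ instead. At every depth $k$, therefore,
$$\sum_{E\text{ of depth }k}e_E^2\le Ch_k^{2\nu}.\tag{5}$$
The $P_E$ are uniformly bounded on their cubes, so their rescaled coefficients are bounded too.

Let $b_t=\max_Ge_{G\times J_t}$, over cubes $G\subset\mathcal X$ of depth $l_t$. Then $g_t$ is uniformly within $b_t$ of an element of $\mathcal P_{l_t}$.

**Lemma A.2.**

1. *$\sum_tb_t^2\lesssim n$.*
2. *For $l>k_0$, rounds of level $l$ use at most $CM_l$ distinct cubes $J_t$.*
3. *There is a set $\mathcal G$ of functions bounded by $C$, with $\log|\mathcal G|\lesssim n$, such that the following holds. For every admissible $g$, some $\gamma^\circ\in\mathcal G$ makes each $(g-\gamma^\circ)(\cdot,\theta)$ uniformly within $C\varepsilon$ of $\mathcal P_{k_0}$.*

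*Proof.* (1) A type cube receives at most $2nh_l^{-2\nu}$ rounds of level $l$. Apply (5) and sum over $l$.

(2) A cube used at level $l$ has a parent that is full at level $l-1$. At most $T/(nh_{l-1}^{-2\nu})=h_{l-1}^{2\nu}/\varepsilon^2$ parents are full. There are $h_l^{-p}$ cubes in all.

(3) We follow [20]. Starting from the depth-$k_0$ cubes of $[0,1]^D$, recursively split each cube $E$ of depth below $\bar k$ with $e_E>\varepsilon$. By (5) and Lemma A.1, at most $Cn$ cubes are split at each depth. Every leaf has error at most $C\varepsilon$.

On a leaf $E'$ inside the initial cube $E$, let $\gamma^\circ$ be $P_{E'}-P_E$, with rescaled coefficients rounded to multiples of $\varepsilon$. This function is nonzero on $\lesssim n$ leaves, and each is described by $C\Lambda$ bits. Let $\mathcal G$ be the set of functions obtained as $g$ varies. ∎

**Lemma A.3.** *Under (2) on a finite set $\mathcal S$, every $a\in\mathcal S$ satisfies*
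$$\sum_t\big(Z_t(a)-\eta Z_t(a)^2\big)\le\sum_t\langle w_t,Z_t+\eta Z_t^2\rangle+\frac{\log|\mathcal S|}\eta.$$

*Proof.* The unnormalized weight of $a$ is at most the total weight. Take logarithms. Use $\log(1+z+z^2)\ge z-z^2$, valid for all real $z$, on one side and $\log(1+v)\le v$ on the other. ∎

### A.2 Forecasts, queries and tests

Put $\Delta_t=(I-\Pi_{k_0,t})(g_t-\hat g_t)$ and $\delta_{G,t}=[g_t-\hat g_t]_{G,t}$. Orthogonality gives
$$\sum_Gq_t(G)|\delta_{G,t}|^2\le\|\Delta_t\|_t^2.\tag{6}$$

**Lemma A.4.** *$\mathbb E\sum_t\|\Delta_t\|_t^2\lesssim n$.*

*Proof.* Since $D_{\gamma,t}$ is orthogonal to $\mathcal P_{k_0}$,
$$\mathbb E_tZ'_t(\gamma)=\omega\big(2\langle D_{\gamma,t},\Delta_t\rangle_t-\|D_{\gamma,t}\|_t^2\big)=\omega\big(\|\Delta_t\|_t^2-\|\Delta_t-D_{\gamma,t}\|_t^2\big).$$
Given $x_t$, the vector $y_t-\hat g_t(x_t)$ has bounded second moment. Also $\|D_{\gamma,t}\|_t\le C$. Hence $\mathbb E_tZ'_t(\gamma)^2\le C'\omega\|D_{\gamma,t}\|_t^2$ for a constant $C'$.

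Take $\eta'=1/(4C')$. Because $\sum_\gamma w_t(\gamma)D_{\gamma,t}=0$, we get $\mathbb E_t\langle w_t,Z'_t+\eta'Z_t'^2\rangle\le0$. On the other hand $\|\Delta_t-D_{\gamma^\circ,t}\|_t\le C\varepsilon$, so
$$\mathbb E_t\big[Z'_t(\gamma^\circ)-\eta'Z'_t(\gamma^\circ)^2\big]\ge\omega\big(\tfrac12\|\Delta_t\|_t^2-C\varepsilon^2\big).$$
Apply Lemma A.3. ∎

**Lemma A.5.** *The expected number of queries is at most $N$. With $\eta=1/(\Lambda^2\varepsilon T)$,*
$$|\mathbb E_tZ_t(x)-\tilde F_t(x)|+\eta\,\mathbb E_tZ_t(x)^2\le C\varepsilon\big(1+\lambda_{k_0,t}(x)\big).$$

*Proof.* By (4), $\eta\le\varepsilon$, which settles the case $k_0=0$. Otherwise the expected number of queries is at most
$$CTh_{k_0}^{-d}\sum_\kappa2^\kappa\pi_\kappa\le Cc_0h_{k_0}^{-d}/\varepsilon^2\le N$$
for small $c_0$.

By (5), the interpolant of $g_t$ is within $C\varepsilon$ of $g_t$. By Bessel's inequality, a probe therefore estimates the coefficients of $\Pi_{k_0,t}g_t$ on its cube with bias at most $C\varepsilon$. Its second moment is at most $C$.

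Write $\lambda=\lambda_{k_0,t}(x)$. The mean of $Z_t(x)$ telescopes to the mean of $F^{(\kappa)}(x)$ for the largest $\kappa$. This is within $C\varepsilon\sqrt\lambda$ of $\tilde F_t(x)$. Also $\mathbb E(F^{(\kappa)}(x)-F^{(\kappa-1)}(x))^2\le C(1+\lambda)2^{-\kappa}$. Dividing by $\pi_\kappa$ and summing gives $\mathbb E_tZ_t(x)^2\le C\Lambda^2n(1+\lambda)$. ∎

For a test $\tau=(l,G,i,j)$ with $G$ of depth $k$, define the running sums
$$\mathcal E_\tau=\sum_{\text{unflagged samples}}|\delta_{G,s}|^2,\qquad \mathcal B_\tau=\sum_{\text{samples}}b_s^2.$$

**Lemma A.6.** *The test has $\lesssim h_k^dn/\varepsilon$ flagged samples. There is a random variable $\Xi_\tau\ge0$ with $\mathbb E\Xi_\tau\lesssim h_k^dn$ such that, after each sample,*
$$|S-\mathcal E_\tau|\le\tfrac12\mathcal E_\tau+C\mathcal B_\tau+\Xi_\tau.\tag{7}$$

*Proof.* **Step 1: dimension.** By Lemma A.2, at most $d_\tau=C(h_k/h_l)^dM_l$ columns of the matrices $A_s$ are ever nonzero. We may take $d_\tau\ge1$. Lemma A.1 and $M_l\le\varepsilon^{-2}$ give
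$$\sqrt{d_\tau}\le Ch_k^dn,\qquad d_\tau\le Ch_k^dn/\varepsilon\le CT.$$
The determinant of $V$ is multiplied by $\det(I+Q_s)$ at sample $s$. Hence $\sum_s\log\det(I+Q_s)\le Cd_\tau\Lambda$. A flagged sample contributes at least $\log2$, which proves the first claim. An unflagged sample contributes at least $\frac12\operatorname{tr}Q_s$, so
$$\sum_{\text{unflagged}}\operatorname{tr}Q_s\lesssim d_\tau.\tag{8}$$

**Step 2: independence.** Generate a round with a numerical label in two stages. First draw the cube of that depth according to $q_t$. If the round is then a sample of some test, draw the point within the cube, and the noise, from random seeds reserved for that test.

Consider the run with the same seeds in which $\tau$ never stops. It agrees with the true run until $\tau$ stops, so it suffices to prove (7) for this modified run. There the seeds of $\tau$ affect only its own observations and statistic, since flags depend only on the matrices $A_s$.

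Condition on all other seeds. The sample times, the flags, $A_s$, $\hat z_s$ and $v_s=[g_s]_{G,s}$ are now deterministic. The vectors $\xi_s=z_s-v_s$ are independent and centered. Their covariances are at most $CI$, by orthonormality of $\Psi_{G,s}$.

**Step 3: ridge predictions.** Let $\mathcal L$ be the linear map from $(z_s)_s$ to $(\tilde z_s)_{s\text{ unflagged}}$. Any sequence $(a_s)$, with ridge predictions $\tilde a_s$ formed like $\tilde z_s$, satisfies the identity (cf. [21])
$$\sum_s(a_s-\tilde a_s)^\top(I+Q_s)^{-1}(a_s-\tilde a_s)=\min_c\Big\{\sum_s|a_s-A_sc|^2+\frac{|c|^2}T\Big\}.$$
Indeed, with $A$ the stacked matrix, both sides equal $a^\top(I+TAA^\top)^{-1}a$. This follows from block Cholesky factorization on the left and the Woodbury formula on the right.

On unflagged samples $(I+Q_s)^{-1}\succeq I/2$. Taking $c=0$ gives $\|\mathcal L\|\le1+\sqrt2$.

Next take $a=v$, and let $c$ list the coefficients of the $P_E$ over the type cubes in use. Then $|v_s-A_sc|\le b_s$ and $|c|^2\le Cd_\tau\le CT$. Thus $r_s=(\mathcal Lv)_s-v_s$ satisfies, on every prefix of the samples,
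$$\sum_{\text{unflagged}}|r_s|^2\le2\mathcal B_\tau+C.\tag{9}$$
Finally, block row $s$ of $\mathcal L$ has squared Frobenius norm $\operatorname{tr}\big(A_sV_s^{-1}(V_s-T^{-1}I)V_s^{-1}A_s^\top\big)\le\operatorname{tr}Q_s$.

**Step 4: fluctuations.** Write $\delta_s=v_s-\hat z_s=\delta_{G,s}$. The summand of $S$ is $|\delta_s|^2+\langle\delta_s,r_s\rangle+Y_s$, where
$$Y_s=\langle\delta_s,(\mathcal L\xi)_s\rangle+\langle\xi_s,\ \delta_s+r_s+(\mathcal L\xi)_s\rangle .$$
Sums of the first terms are controlled by $\|\mathcal L\|$. The second terms are martingale differences. For any fixed set $\mathcal I$ of unflagged samples, this gives
$$\mathbb E\Big(\sum_{s\in\mathcal I}Y_s\Big)^2\le C\sum_{s\in\mathcal I}\big(|\delta_s|^2+|r_s|^2+\operatorname{tr}Q_s\big).$$

For a prefix, put $W=\sum(|\delta_s|^2+|r_s|^2)\le CT$. For $0\le\iota\le C\Lambda$, let $Y^*_\iota$ be the largest $|\sum Y_s|$ over prefixes with $W\le2^\iota$. Each prefix is a union of at most $C\Lambda$ dyadic blocks, and each sample lies in at most $C\Lambda$ such blocks. This Rademacher–Menshov argument and (8) give $\mathbb E(Y^*_\iota)^2\lesssim2^\iota+d_\tau$.

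For a given prefix choose the least admissible $\iota$, so that $2^\iota\le2W+1$. Apply $y\le a/8+2y^2/a$ with $a=2^\iota+\sqrt{d_\tau}$ to obtain
$$\Big|\sum Y_s\Big|\le\frac W4+\Xi',\qquad \Xi'=1+\sqrt{d_\tau}+\sum_\iota\frac{2(Y^*_\iota)^2}{2^\iota+\sqrt{d_\tau}}.$$
Here $\mathbb E\Xi'\lesssim\sqrt{d_\tau}$. Combining this with $|\langle\delta_s,r_s\rangle|\le|\delta_s|^2/4+|r_s|^2$ and (9) proves (7) with $\Xi_\tau=\Xi'+C$. ∎

From now on $\mathcal E_\tau$ and $\mathcal B_\tau$ denote final values in the true run. We have
$$\mathcal E_\tau\le C(2^j+\mathcal B_\tau+\Xi_\tau),\tag{10}$$
$$2^j\le C(\mathcal E_\tau+\mathcal B_\tau+\Xi_\tau)\quad\text{if }\tau\text{ stops}.\tag{11}$$
For (10), apply (7) just before the last sample, when $S\le2^j$, and note that one sample adds at most $C$ to $\mathcal E_\tau$. For the largest $j$, use $\mathcal E_\tau\le CT$ instead. For (11), apply (7) at the stopping time.

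### A.3 Proof of Theorem 2.4

Playing the nodes takes at most $C\varepsilon^{-d/\nu}\le C\varepsilon T$ rounds, which we discard. Let $x^*$ be the best grid action for the remaining rounds. It is deterministic.

**Step 1: optimism.** By construction,
$$g_t(x)-\tilde g_t(x)=(I-\Pi_{l_t,t})g_t(x)+\sum_{G\ni x}\Psi_{G,t}(x)\delta_{G,t}.$$
With (6), this gives $\|g_t-\tilde g_t\|_t\le b_t+\|\Delta_t\|_t$. Pointwise, we have
$$|(I-\Pi_{l_t,t})g_t(x)|\le b_t+b_t\sqrt{\lambda_{l_t,t}(x)}\le b_t+\frac{b_t^2}\varepsilon+\varepsilon\lambda_{l_t,t}(x),$$
$$|\Psi_{G,t}(x)\delta_{G,t}|\le\frac{\beta_{G,t}|\Psi_{G,t}(x)|^2}{q_t(G)}+\frac{q_t(G)|\delta_{G,t}|^2}{\beta_{G,t}}.$$
For $C_1$ large, these bounds and Lemma A.5 imply
$$\mathbb E_t[\Gamma_t(x)-\eta\Gamma_t(x)^2]\ge F_t(x)-C\Big(\varepsilon+\frac{b_t^2}\varepsilon+\sum_{G\ni x\text{ unflagged}}\frac{q_t(G)|\delta_{G,t}|^2}{\beta_{G,t}}\Big),$$
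$$\mathbb E_t[\Gamma_t(x)+\eta\Gamma_t(x)^2]\le\tilde F_t(x)+Cu_t(x).$$
Indeed, if $u_t(x)<1$, no cube containing $x$ is flagged and $\Gamma_t(x)^2\le2Z_t(x)^2+2$. If $u_t(x)\ge1$, both inequalities follow from $\Gamma_t(x)=1$ and $\eta\le\varepsilon$.

Lemmas A.2 and A.4 and the Cauchy–Schwarz inequality give $\mathbb E\sum_t(b_t+b_t^2/\varepsilon+\|\Delta_t\|_t)\lesssim\varepsilon T$. Lemma A.3 now yields
$$\mathbb ER_T\lesssim\varepsilon T+\mathbb E\sum_t\langle q_t,u_t\rangle+\mathbb E\sum_t\sum_{G\ni x^*\text{ unflagged}}\frac{q_t(G)|\delta_{G,t}|^2}{\beta_{G,t}}.\tag{12}$$

**Step 2: cost of the bonus.** Orthonormality gives
$$\langle q_t,u_t\rangle\le C\Big(\varepsilon+\sum_G\beta_{G,t}+\sum_{G\text{ flagged}}q_t(G)\Big).$$
An active test receives a sample with conditional probability $\omega q_t(G)$. There are $\lesssim h_k^{-d}$ tests whose cube has depth $k$. By Lemma A.6, the flagged terms therefore contribute $\lesssim n/\varepsilon=\varepsilon T$ in expectation over all rounds.

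By (4), at most $Cn$ tests are active in a round. Each has either $j=0$ or a stopped predecessor. Hence (11) gives
$$\sum_{\text{active}}2^j\le Cn+C\sum_\tau(\mathcal E_\tau+\mathcal B_\tau+\Xi_\tau).$$
The three sums on the right have expectation $\lesssim n$:

- for $\mathcal E_\tau$, by (6) and Lemma A.4;
- for $\mathcal B_\tau$, by Lemma A.2, since a round is a sample of at most one test;
- for $\Xi_\tau$, by Lemma A.6.

Thus $\mathbb E\sum_G\beta_{G,t}\lesssim\varepsilon+n/(\varepsilon T)=2\varepsilon$. The second term of (12) is $\lesssim\varepsilon T$.

**Step 3: error at the comparator.** Only $\lesssim1$ tests have a cube containing $x^*$. Fix one, $\tau=(l,G,i,j)$. Whenever it is active,
$$\beta_{G,t}\ge\frac{2^{-i}n+2^j}{\varepsilon T},\qquad q_t(G)\le2^{1-i}.$$
The second inequality gives $\mathbb E\mathcal B_\tau\le2^{1-i}\sum_tb_t^2\lesssim2^{-i}n$. Since $i\le kd$, also $\mathbb E\Xi_\tau\lesssim2^{-i}n$. By (10),
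$$\mathbb E\sum_{t:\ \tau\text{ active, unflagged}}q_t(G)|\delta_{G,t}|^2=\omega^{-1}\mathbb E\mathcal E_\tau\lesssim2^j+2^{-i}n.$$
So each such test contributes $\lesssim\varepsilon T$ to (12). ∎

### A.4 Proof of Theorem 2.5

**Step 1: scales.** We find $h\in[\varepsilon^{1/\nu},1]$ and $M^\circ\in[1,h^{-p}]$ such that $K^\circ=h^{-d}\ge\varepsilon^2N$ and one of the following holds:

- (I) $M^\circ\varepsilon^2=h^{2\nu}$ and $n\le K^\circ\sqrt{M^\circ}$;
- (II) $K^\circ M^\circ\varepsilon^2=h^{2\nu}$ and $n\le K^\circ M^\circ$.

If $\varepsilon=\varepsilon_0$, take $h=\varepsilon^{1/\nu}$ and $M^\circ=1$. Then $K^\circ=n\ge\varepsilon^2N$, and (I) holds.

If $\varepsilon=\varepsilon_1>\varepsilon_0$, comparing the first entry of $\varepsilon_1$ with $\varepsilon_0$ shows that $\nu>d$. Take $h=\min\{\varepsilon^{2/(2\nu+p)},H\}$ and $M^\circ=h^{2\nu}/\varepsilon^2\le h^{-p}$. By (3), $K^\circ\sqrt{M^\circ}=h^{\nu-d}/\varepsilon\ge n$. With (4), this gives $h\ge\varepsilon^{1/\nu}$, so $M^\circ\ge1$ and (I) holds.

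If $\varepsilon=\varepsilon_2$, take $h=\min\{\varepsilon^{2/(2\nu+D)},H\}$ and $M^\circ=h^{2\nu+d}/\varepsilon^2\le h^{-p}$. By (3), $K^\circ M^\circ=h^{2\nu}/\varepsilon^2\ge n$. Then (4) gives $h\ge\varepsilon^{1/\nu}$ and $K^\circ\le n$, so $M^\circ\ge1$ and (II) holds.

Now set
$$h'=1/\lceil\Lambda^6/h\rceil,\qquad K=h'^{-d},\qquad M=\lceil\Lambda^6M^\circ\rceil\le h'^{-p},\qquad a=\varepsilon\Lambda^{-(6\nu+3d+4)}.\tag{13}$$
Both $K$ and $M$ are at most polynomial in $T$. As $T\to\infty$, we have $Ma^2\to0$ and $Na^2/K\to0$. Moreover $Ta^2/(K\sqrt M)\to0$ in case (I), and $Ta^2/(KM)\to0$ in case (II).

**Step 2: instances.** Tile $\mathcal X$ by $K$ cubes of side $h'$, and choose $M$ disjoint cubes of that side in $\Theta$. Draw the types independently and uniformly from the $M$ centers.

Let $\psi_{ij}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside the product of action cube $i$ and type cube $j$, and equals $1$ at the center. The first coordinate of $g$ is $\sum c_{ij}\psi_{ij}$, and the others vanish.

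Scaling, disjoint supports and interpolation between integer Sobolev orders give $\|g\|^2\le Ch'^{-2\nu}\sum c_{ij}^2$.

Under $\mathbb P_0$, the $c_{ij}/a$ are i.i.d. with law $\mu_0$. Under $\mathbb P_i$, row $i$ uses $\mu_1$ instead.

- In case (I), $\mu_0$ is the point mass at $0$ and $\mu_1$ is uniform on $\{\pm1\}$.
- In case (II), let $U$ be uniform on $\{\pi k/\Lambda:0\le k<2\Lambda\}$. Let $\mu_0$ and $\mu_1$ be the laws of $\sin U$ and $\sin(U+\frac\pi{2\Lambda})$.

By (13), $\|g\|\to0$ uniformly in both cases, so every instance is admissible.

A trigonometric polynomial of degree below $2\Lambda$ has the same mean over every shift of $U$. Hence the moments of $\sin(U+\phi)$ of order below $2\Lambda$ do not depend on $\phi$. Summing the sines also gives
$$\mathbb E|\sin(U+\phi)|=\frac{\cos(\phi-\frac\pi{2\Lambda})}{\Lambda\sin\frac\pi{2\Lambda}},\qquad 0\le\phi\le\frac\pi\Lambda.\tag{14}$$
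Its values at $\frac\pi{2\Lambda}$ and $0$ differ by $\Lambda^{-1}\tan\frac\pi{4\Lambda}\ge\frac3{4\Lambda^2}$.

**Step 3: the special cube is rarely played.** Let $T_i$ and $N_i$ count the plays and queries in cube $i$. Choose $i$ with $\mathbb E_0T_i\le3T/K$ and $\mathbb E_0N_i\le3N/K$. The event
$$\mathcal A=\{T_i\le30T/K,\ N_i\le30N/K\}$$
has $\mathbb P_0(\mathcal A)\ge4/5$. It is determined by the run stopped just before either limit is exceeded.

In this stopped run, replace the answers to queries in cube $i$ by pure noise. Conditionally on the coefficients, the chain rule and Pinsker's inequality bound the change in total variation by $Ca\sqrt{N/K}=o(1)$. This holds under both $\mathbb P_0$ and $\mathbb P_i$.

Row $i$ now enters only through a list of $n'=\lfloor30T/K\rfloor$ pairs $(j_s,c_{ij_s}+\xi_s)$, with independent uniform $j_s$ and Gaussian $\xi_s$. The $s$-th play in cube $i$ uses the $s$-th pair, which is valid because the type is independent of the action. At a point with bump value $\psi$, the observation is simulated as $\psi(c_{ij_s}+\xi_s)+\sqrt{1-\psi^2}\,\xi'$, with fresh noise $\xi'$.

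It remains to compare the two laws of the list. Let $n_j$ count the occurrences of $j$.

In case (I), given the indices, the likelihood ratio has second moment $\prod_j\cosh(n_ja^2/\sigma^2)$. The relative entropy is therefore at most
$$Ca^4\,\mathbb E\sum_jn_j^2\le Ca^4(n'+n'^2/M)=o(1).$$

In case (II), $\mathbb En_j=o(a^{-2})$ and $M\le a^{-2}$. By Chernoff's bound, all $n_j\le\sigma^2/a^2$ with probability $1-o(1)$. The normalized sufficient statistic for type $j$ is then $\mathcal N(v,1)$, with a random mean $|v|\le1$. The moments of $v$ of order below $2\Lambda$ agree under the two laws. With $\varphi$ the standard normal density, the Hermite expansion is
$$\varphi(y-v)=\varphi(y)\sum_k\frac{v^k\mathrm{He}_k(y)}{k!},\qquad \int\mathrm{He}_k^2\,\varphi=k!.\tag{15}$$
It bounds the total variation for each $j$ by $\sum_{k\ge2\Lambda}(k!)^{-1/2}=o(1/M)$.

In both cases $\mathbb P_i(\mathcal A)\ge4/5-o(1)$. Since $K\to\infty$, we get $\mathbb P_i(T_i\le T/2)\ge3/4$.

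**Step 4: regret.** Let $\bar c_{i'}=M^{-1}\sum_j|c_{i'j}|$. Given the coefficients and the past, any action in cube $i'$ has expected reward at most $\bar c_{i'}$, with equality at the center. Thus $\mathbb E_iR_T\ge\mathbb E_i\sum_{i'}T_{i'}(\bar c_i-\bar c_{i'})$.

With probability at least $1-1/T$, we have $\bar c_i-\bar c_{i'}\ge a/(4\Lambda^2)$ for all $i'\ne i$. In case (I) this is certain. In case (II) it follows from (14), Hoeffding's inequality and $M\ge\Lambda^6$. The differences are always at least $-a$. Hence
$$\mathbb E_iR_T\ge\frac{aT}{16\Lambda^2}-a\gtrsim\varepsilon T.$$
Some realization of $g$ and of the types attains this bound. ∎

### A.5 Proof of Corollary 2.6

Direct comparison of exponents gives the following facts.

- The first entry of $\varepsilon_1$ exceeds $\varepsilon_0$ exactly when $\nu>d$. In that case the second entry is larger than the first for $\alpha\le1/2$. It exceeds $\varepsilon_0$ for $\alpha<1$ and equals $\varepsilon_0$ at $\alpha=1$.
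- The first entry of $\varepsilon_2$ exceeds $\varepsilon_0$ exactly when $2\nu p>dD$. The second entry is larger than the first for $\alpha\le1/2$. It is smaller than $\varepsilon_0$ at $\alpha=1$, because $(2\nu+d)^2>4\nu(\nu+d)$.
- Both first entries, and $\varepsilon_0$, are smaller than $T^{-\nu/(2\nu+D)}$.

All four claims follow, since $\rho$ is continuous. ∎

### A.6 Proof of Theorem 3.2

Put $\varepsilon=N^{-\nu/(2\nu+d)}$. Then $\varepsilon^{-d/\nu}=\varepsilon^2N\le n$, so (4) holds.

**Upper bound.** Run CERT-Q with $D=d$ and $k_0=l_t=\bar k$. There are no tests, and $\tilde g_t=\Pi_{\bar k,t}g_t$, so neither types nor forecasts are needed.

Since $h_{\bar k}^{-d}\le2^d\varepsilon^2N$, Lemma A.5 holds with a smaller $c_0$. Applying (5) to each $g_t$ on $\mathcal X$ lets us take $b_t=C\varepsilon$. Step 1 of Section A.3 then applies with empty sums over $G$, with $\|g_t-\tilde g_t\|_t\le b_t$, and with $\langle q_t,u_t\rangle\le C\varepsilon$. It gives $\mathbb ER_T\lesssim\varepsilon T$.

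**Lower bound.** Take $h=\varepsilon^{1/\nu}$ and define $h'$, $K$ and $a$ by (13). Let $\psi_i$ be a bump as above on action cube $i$, and let $\psi_0=0$. Let $U_t$ be independent copies of $U$. Under $\mathbb P_i$, the first coordinate of the response is
$$a\sin\Big(U_t+\frac{\pi}{2\Lambda}\psi_i(x)\Big),$$
and the others vanish. This is a constant plus a rescaled smooth bump, so its norm is at most $Cah'^{-\nu}\to0$. By (14), the center of cube $i$ has the largest mean reward. Every action outside that cube loses at least $3a/(4\Lambda^2)$ in the mean.

Let $N_i'$ count the queries in cube $i$, plus the rounds that have $x_t$ in cube $i$ and at least one query. Then $\sum_i\mathbb E_0N'_i\le2N$. Choose $i$ with $\mathbb E_0N_i'\le6N/K$ and $\mathbb E_0T_i\le3T/K$.

Enlarge the transcript by revealing $U_t$ whenever the leader, having seen $y_t$, decides to query. Only first coordinates of observations matter. The chain rule splits $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ into three kinds of terms.

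1. *The observation $y_t$.* Its two laws are Gaussian mixtures whose mixing laws are centered, are supported in $[-\sigma,\sigma]$, and share their moments of order below $2\Lambda$. After scaling by $\sigma$, Jensen's inequality bounds each density below by $e^{-1/2}\varphi$. By (15), the $\chi^2$ divergence, and hence the relative entropy, is at most $C\sum_{k\ge2\Lambda}1/k!=o(1/T)$.
2. *The revealed $U_t$.* Its two posterior laws agree unless $x_t$ lies in cube $i$. In that case their log-ratio has oscillation at most $Ca(1+|y_t|)$. Hoeffding's lemma bounds the term by $Ca^2(1+y_t^2)$. Gaussian tails give $\mathbb E_0[y_t^2\mathbf 1_E]\le C\Lambda\,\mathbb P_0(E)+T^{-2}$ for every event $E$.
3. *A query, given $U_t$.* It contributes at most $Ca^2$ in cube $i$, and nothing elsewhere.

Therefore $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C\Lambda a^2N/K+o(1)=o(1)$. Pinsker's inequality gives $\mathbb E_iT_i=o(T)$. Hence
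$$\mathbb E_iR_T\ge\frac{3a}{4\Lambda^2}\,(T-\mathbb E_iT_i)\gtrsim\varepsilon T,$$
and some realization of $(U_t)$ attains this bound. ∎
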